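# Log-Sigmoid multipliers method in convex optimization: a short convergence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of R. Polyak's convergence theorem for the Log-Sigmoid (LS) multipliers method with quadratic extrapolation and "dynamic" scaling parameters update. The assumptions are the original ones: the problem is smooth and convex, its optimal set is nonempty and bounded, and Slater's condition holds. All four assertions of the theorem are obtained, with the same or slightly better constants.

The proof rests on one differential inequality for the transformation and on an exact penalty function. It needs neither the Fenchel conjugate nor the equivalence with an Interior Prox method.

Under the same assumptions the inequality gives the rate $o((ks)^{-1})$ for the dual values, without strict complementarity. For Linear Programming with nonempty bounded primal and dual optimal sets, it gives quadratic convergence of the dual values without dual uniqueness.

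**Key words.** nonlinear rescaling – multipliers method – Log-Sigmoid transformation – duality – exact penalty function

## 1. Introduction

A Nonlinear Rescaling method transforms the constraints by a concave function $\psi$. It then alternates between minimizing the resulting Lagrangian and updating the multipliers. Tseng and Bertsekas [11] proposed taking each scaling parameter inversely proportional to its multiplier.

For updates of this type and a class of transformations, Ben-Tal and Zibulevsky [2] showed that the iterates are bounded and their limit points are optimal. Auslender, Teboulle and Ben-Tiba [1] worked with regularized dual kernels. They obtained dual convergence, the rate $\mathcal O((ks)^{-1})$, and quadratic rates for Linear Programming (LP).

Polyak [6, Theorem 2] proved convergence of the LS method, together with explicit bounds on the constraints violation and the duality gap. This is the theorem we reprove. His argument passes to the conjugate of $\psi$, studies the resulting Fermi-Dirac kernel, and identifies the method with a dual Interior Prox method. The prox point of view is continued in later work [3], [7], [8].

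The main contribution of this paper is a proof that bypasses this construction. It has two steps.

1) The inequality $\frac49\min\{1,\psi'\}\le-\psi''\le\frac12$ bounds the increase of the dual function from below by one weighted sum of squared constraint values. Every estimate in the theorem is read off from this sum.

2) The primal error, measured by an exact penalty function, plus the dual error is bounded by the two residuals already estimated. This gives primal boundedness and all the convergence statements at once. It replaces the analysis of positive and vanishing multipliers along subsequences in [6], and also the extra constraint added there to make the feasible set bounded.

Several ingredients come from [6]: the additive form of the update, the subgradient inequality for the dual function, and the summation over the steps. Our lower bound on $-\psi''$ merges two estimates that are used there for the duality gap. Deducing feasibility and complementarity from the dual increase goes back at least to [2], and exact penalty functions are classical [12]. What is new is that these elementary facts suffice for the whole theorem. No result of [6] is assumed.

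As a second contribution, the same inequality gives Theorems 3 and 6 of [6] without their strict complementarity and dual uniqueness assumptions.

Sections 2 and 3 describe the problem and the method. The main theorem is proved in Sect. 4. Sections 5 and 6, which are not needed for it, treat the rate of convergence and LP. Some remarks close the paper.

## 2. The problem and the assumptions

Let $f$ and $-c_1,\dots,-c_m$ be convex differentiable functions on $\mathbb R^n$. The problem is

$$(\mathcal P)\qquad f^*=\min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,m\}.$$

The following assumptions are in force throughout.

**A.** The set $X^*$ of solutions of $(\mathcal P)$ is nonempty and bounded.

**B.** There is a point $\hat x$ with $c_i(\hat x)>0$, $i=1,\dots,m$.

In [6] the constraints include $x\ge0$. Here this is allowed but not required.

The Lagrangian is $L(x,\lambda)=f(x)-\sum_i\lambda_ic_i(x)$. The dual function $d(\lambda)=\inf_xL(x,\lambda)$ satisfies $d\le f^*$ on $\mathbb R^m_+$. We use two textbook facts.

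**F1.** If $f^*$ is finite and **B** holds, then $L^*=\{\lambda\in\mathbb R^m_+: d(\lambda)=f^*\}$ is nonempty [9, Theorem 28.2].

**F2.** If one level set $\{g\le\alpha\}$ of a convex function $g:\mathbb R^n\to\mathbb R$ is nonempty and bounded, then all its level sets are bounded [9, Corollary 8.7.1].

Fix $\lambda^*\in L^*$ and put $M=1+\sum_i\lambda_i^*$. Let $v(x)=\max\{0,-c_1(x),\dots,-c_m(x)\}$ be the constraints violation. We measure the primal and the dual errors by

$$P(x)=f(x)-f^*+Mv(x),\quad x\in\mathbb R^n,\qquad\quad Q(\lambda)=f^*-d(\lambda),\quad\lambda\in\mathbb R^m_+ .$$

**Lemma 1.** *The functions $P$ and $Q$ are nonnegative, vanish exactly on $X^*$ and $L^*$ respectively, and have compact level sets.*

*Proof.* From $f^*\le L(x,\lambda^*)\le f(x)+(M-1)v(x)$ we get $P\ge v\ge0$. So $P(x)=0$ exactly when $v(x)=0$ and $f(x)=f^*$. Since $P$ is convex and continuous, its level sets are compact by **A** and **F2**.

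For $Q$ only compactness needs proof. Its level sets are closed because $Q$ is a supremum of affine functions. They are bounded by **B**, because $Q(\lambda)\ge f^*-f(\hat x)+\sum_i\lambda_ic_i(\hat x)$. ∎

## 3. Log-Sigmoid transformation and the multipliers method

The transformation $\psi$ of [6] is defined by

$$\psi(t)=2\ln\frac{2}{1+e^{-t}},\qquad t\ge-\ln2,$$

and is continued to $t<-\ln2$ by its second order Taylor polynomial at $-\ln 2$.

For $t\ge-\ln2$ we have $\psi'(t)=2/(1+e^t)\in(0,\frac43]$ and $-\psi''=\frac12\psi'(2-\psi')$. The last expression never exceeds $\frac12$. It is at least $\frac12\psi'$ when $\psi'\le1$, and at least $\frac49$ when $1\le\psi'\le\frac43$. For $t\le-\ln2$ we have $-\psi''=\frac49$. Thus $\psi'$ is positive and decreasing, $\psi'(0)=1$, and

$$\tfrac49\min\{1,\psi'(t)\}\le-\psi''(t)\le\tfrac12,\qquad t\in\mathbb R. \tag{1}$$

Fix $k>0$ and $\lambda^0\in\mathbb R^m_{++}$. With the scaling parameters $k_i=k/\lambda_i$, the LS Lagrangian is

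$$\mathcal L(x,\lambda)=f(x)-k^{-1}\sum_{i=1}^m\lambda_i^2\,\psi\big(kc_i(x)/\lambda_i\big).$$

The LS multipliers method [6, (19)–(21)] then reads

$$x^{s+1}\in\operatorname{Argmin}\{\mathcal L(x,\lambda^s)\mid x\in\mathbb R^n\},\qquad \lambda_i^{s+1}=\lambda_i^s\,\psi'\big(kc_i(x^{s+1})/\lambda_i^s\big). \tag{2}$$

Any minimizer may be chosen. The multipliers stay positive because $\psi'>0$.

**Lemma 2.** *For every $s\ge0$ a minimizer $x^{s+1}$ exists, and*

$$d(\lambda^{s+1})=L(x^{s+1},\lambda^{s+1}). \tag{3}$$

*Moreover, there are numbers $h_1,\dots,h_m$, depending on $s$, such that*

$$\lambda_i^s-\lambda_i^{s+1}=kh_i\,c_i(x^{s+1}),\qquad \tfrac49\min\{1,\lambda_i^{s+1}/\lambda_i^s\}\le h_i\le\tfrac12. \tag{4}$$

*Proof.* The function $y\mapsto-k^{-1}(\lambda_i^s)^2\psi(ky/\lambda_i^s)$ is bounded below and grows quadratically as $y\to-\infty$. It is therefore at least $M\max\{0,-y\}$ minus a constant. Hence $\mathcal L(\cdot,\lambda^s)\ge P-\text{const}$, and a minimizer exists by Lemma 1.

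By (2), $\nabla_xL(x^{s+1},\lambda^{s+1})=\nabla_x\mathcal L(x^{s+1},\lambda^s)=0$. Since $L(\cdot,\lambda^{s+1})$ is convex, (3) follows.

Let $t=kc_i(x^{s+1})/\lambda_i^s$. For some $\tau$ between $0$ and $t$,

$$\lambda_i^s-\lambda_i^{s+1}=\lambda_i^s\big(\psi'(0)-\psi'(t)\big)=-k\psi''(\tau)\,c_i(x^{s+1}).$$

As $\psi'$ is monotone, $\psi'(\tau)\ge\min\{\psi'(0),\psi'(t)\}=\min\{1,\lambda_i^{s+1}/\lambda_i^s\}$. So (1) gives (4) with $h_i=-\psi''(\tau)$. ∎

## 4. Convergence of the multipliers method

We keep the notation of [6]. For $s\ge1$ let

$$I_s^-=\{i:c_i(x^s)<0\},\qquad v_s=v(x^s),\qquad d_s=\sum_{i=1}^m\lambda_i^s|c_i(x^s)|,$$

and let $\bar v_s=\min_{1\le l\le s}v_l$ and $\bar d_s=\min_{1\le l\le s}d_l$. Put

$$a=f^*-d(\lambda^0),\qquad L_0=\sup\{\max_i\lambda_i:\ \lambda\in\mathbb R^m_+,\ d(\lambda)\ge d(\lambda^0)\}.$$

The Euclidean distance from a point $y$ to a set $Y$ is denoted by $\rho(y,Y)$.

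**Theorem 1.** *Let **A** and **B** hold. For any $k>0$ and $\lambda^0\in\mathbb R^m_{++}$ the method (2) has the following properties.*

1) *The sequence $\{\lambda^s\}$ is bounded, and*
$$d(\lambda^{s+1})-d(\lambda^s)\ge2k^{-1}\|\lambda^{s+1}-\lambda^s\|^2.$$

2) *The sequence $\{x^s\}$ is bounded, $v_s\to0$, and*
$$d(\lambda^{s+1})-d(\lambda^s)\ge\tfrac49k\sum_{i\in I_{s+1}^-}c_i^2(x^{s+1}).$$

3) $\bar v_s\le\frac32\sqrt a\,(ks)^{-1/2}$ *and* $\bar d_s\le\frac32L_0\sqrt{am}\,(ks)^{-1/2}$.

4) *All limit points of $\{(x^s,\lambda^s)\}$ lie in $X^*\times L^*$, and*
$$f(x^s)\to f^*,\qquad d(\lambda^s)\to f^*,\qquad\rho(x^s,X^*)\to0,\qquad\rho(\lambda^s,L^*)\to0.$$

Theorem 2 of [6] is this statement with the smaller constant $\frac{32}{81}$ in 2) and the larger constant $\frac9{4\sqrt2}$ in both bounds of 3).

*Proof.* We may assume that $d(\lambda^0)$ is finite. Otherwise 3) and the inequalities for $s=0$ are trivial, and we start from $\lambda^1$, where $d$ is finite by (3).

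Write $c_i=c_i(x^{s+1})$ and $\Delta_s=d(\lambda^{s+1})-d(\lambda^s)$. From (3), $d(\lambda^s)\le L(x^{s+1},\lambda^s)$ and (4) we obtain

$$\Delta_s\ \ge\ \sum_{i=1}^m(\lambda_i^s-\lambda_i^{s+1})c_i\ =\ k\sum_{i=1}^mh_ic_i^2\ \ge\ 0. \tag{5}$$

So $\{\lambda^s\}$ stays in the compact set $\{Q\le a\}$, and $\lambda_i^s\le L_0<\infty$. The bounds in (4) now give

$$h_i\ge2h_i^2,\qquad h_i\ge\tfrac49\ \text{ if }c_i<0,\qquad h_i\ge\tfrac49\,\lambda_i^{s+1}/L_0.$$

Inserted in (5), the first bound gives the inequality in 1), since $kh_ic_i=\lambda_i^s-\lambda_i^{s+1}$. The second gives the inequality in 2), and hence the first estimate below. The third, after the Cauchy–Schwarz inequality, gives the other:

$$v_{s+1}^2\le\frac9{4k}\Delta_s,\qquad d_{s+1}^2\le\Big(\sum_i\lambda_i^{s+1}\Big)\Big(\sum_i\lambda_i^{s+1}c_i^2\Big)\le\frac{9mL_0^2}{4k}\Delta_s .$$

Since $\sum_{s\ge0}\Delta_s\le a$, it follows that

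$$\sum_{s\ge1}v_s^2\le\frac{9a}{4k},\qquad\sum_{s\ge1}d_s^2\le\frac{9amL_0^2}{4k}.$$

This proves 3) and shows that $v_s\to0$ and $d_s\to0$.

Finally, by (3),

$$P(x^s)+Q(\lambda^s)=\sum_{i=1}^m\lambda_i^sc_i(x^s)+Mv_s\le d_s+Mv_s\to0. \tag{6}$$

Both terms on the left are nonnegative, so both tend to zero. Thus $d(\lambda^s)\to f^*$ and $f(x^s)=f^*+P(x^s)-Mv_s\to f^*$.

For each $\alpha>0$ the pairs $(x^s,\lambda^s)$ eventually lie in $\{P\le\alpha\}\times\{Q\le\alpha\}$, which is compact by Lemma 1. Hence the sequence is bounded, and its limit points lie in $\{P=0\}\times\{Q=0\}=X^*\times L^*$. Consequently both distances in 4) tend to zero. ∎

## 5. Rate of convergence of the dual values

Theorem 3 of [6] gives the rate $o((ks)^{-1})$ when the iterates converge to a strictly complementary pair. The lower bound in (4) makes this assumption unnecessary. The last step below, which sums the increments of the reciprocal errors, is Güler's argument [4], also used in [6].

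Let $Q_s=f^*-d(\lambda^s)$ and $\rho_s=\rho(\lambda^s,L^*)$.

**Theorem 2.** *Let **A** and **B** hold. Then for all $s\ge1$*

$$\text{a) }\ Q_{s+1}\le\frac9{4k}\rho_s^2,\qquad\quad\text{b) }\ Q_{s+1}\le\frac5k\Big(\sum_{l=1}^s\rho_l^{-2}\Big)^{-1}, \tag{7}$$

*where the right-hand side of b) is read as $0$ if some $\rho_l=0$. In particular, $f^*-d(\lambda^s)=o((ks)^{-1})$ for each fixed $k>0$.*

*Proof.* Let $u$ be the point of $L^*$ nearest to $\lambda^s$. From $f^*\le L(x^{s+1},u)$, (3) and (4) we have

$$Q_{s+1}\le\sum_{i=1}^m(\lambda_i^{s+1}-u_i)\,c_i(x^{s+1})=\sum_{i=1}^m\frac{(\lambda_i^{s+1}-u_i)(\lambda_i^s-\lambda_i^{s+1})}{kh_i}.$$

The $i$-th term is positive only if $\lambda_i^{s+1}=\theta\lambda_i^s+(1-\theta)u_i$ for some $\theta\in(0,1)$. In that case $u_i\ge0$ gives $\theta\le\min\{1,\lambda_i^{s+1}/\lambda_i^s\}\le\frac94h_i$, and the term equals

$$\frac{\theta}{kh_i}\,|\lambda_i^s-u_i|\,|\lambda_i^s-\lambda_i^{s+1}|\ \le\ \frac9{4k}|\lambda_i^s-u_i|\,|\lambda_i^s-\lambda_i^{s+1}|\ \le\ \frac9{4k}(\lambda_i^s-u_i)^2.$$

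Summing the last bound over $i$ gives (7a). Summing the middle one gives $Q_{s+1}\le\frac9{4k}\rho_s\|\lambda^s-\lambda^{s+1}\|$, so $Q_{s+1}^2\le\frac{81}{32k}\rho_s^2\Delta_s$ by part 1) of Theorem 1. Since $Q_s=Q_{s+1}+\Delta_s$, we get

$$Q_sQ_{s+1}=Q_{s+1}^2+Q_{s+1}\Delta_s\le\Big(\frac{81}{32}+\frac94\Big)\frac{\rho_s^2\Delta_s}{k}\le\frac{5\rho_s^2}{k}\,(Q_s-Q_{s+1}).$$

If $Q_{s+1}=0$, then (7b) is trivial. Otherwise $Q_l\ge Q_{l+1}>0$ and $\rho_l>0$ for $1\le l\le s$, and the last inequality gives $Q_{l+1}^{-1}-Q_l^{-1}\ge\frac k5\rho_l^{-2}$. Summing over $l$ yields (7b).

By Theorem 1, $\rho_l\to0$. Hence $s^{-1}\sum_{l=1}^s\rho_l^{-2}\to\infty$, and $ksQ_s\to0$. ∎

## 6. The multipliers method for Linear Programming

Let $f(x)=(g,x)$ and $c_i(x)=(Ax-b)_i$. Then $d(\lambda)=(b,\lambda)$ if $A^T\lambda=g$, and $d(\lambda)=-\infty$ otherwise. The next result contains Theorem 6 of [6], where the dual solution is assumed to be unique.

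**Theorem 3.** *Suppose that the LP and its dual have nonempty bounded optimal sets. Then there is $H>0$, depending only on $A$, $b$ and $g$, such that*

$$f^*-(b,\lambda^{s+1})\le\frac{9H^2}{4k}\big[f^*-(b,\lambda^s)\big]^2,\qquad s\ge1.$$

*Proof.* Assumption **A** is given. If **B** failed, the transposition theorem [10, Sect. 7.8] would provide $y\ge0$, $y\ne0$, with $A^Ty=0$ and $(b,y)\ge0$. The dual optimal set would then contain a ray. So **B** holds.

Hoffman's theorem [5] states that the distance from a point to the solution set of a consistent finite linear system is at most a constant $H$ times the largest violation at that point. The constant depends only on the system. We apply it to

$$L^*=\{\lambda:\ \lambda\ge0,\ A^T\lambda=g,\ (b,\lambda)\ge f^*\}.$$

For $s\ge1$ the value $d(\lambda^s)$ is finite by (3), so $\lambda^s$ can violate only the last inequality. Hence $\rho_s\le HQ_s$, and (7a) completes the proof. ∎

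## 7. Concluding remarks

The proofs use only the following properties of $\psi\in C^2$: it is bounded above, it decreases quadratically as $t\to-\infty$, $\psi'>0$, $\psi'(0)=1$, and (1) holds. Other positive constants in (1) change only the constants in the theorems.

For example, take $\psi(t)=1-e^{-t}$, continued quadratically to $t<-1$ as in [6, (74)]. It satisfies $\min\{1,\psi'\}\le-\psi''\le e$. So Theorems 1–3 hold, with other constants, for this modified exponential method.

We have considered exact minimization in (2) only. The Q-linear estimate under the second order optimality conditions [6, Theorem 4] is a separate result and is not treated here.
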